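# Unary Circumscription in the Classical Prefix Classes: A Complexity Staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

We study circumscription in which only unary predicates are minimized or fixed, over relational signatures with constants. We determine the complexity of circumscribed consequence for every quantifier prefix class that begins with $\exists^*$, with and without equality, where the premise and the negated conclusion belong to the class. With equality, the class $\exists^*\forall^k$ is complete for $\Pi^p_2$, coNExp, coNExp$^{\rm NP}$ and 2Exp$^{\rm NExp}$ when $k=0,1,2,3$, and Tower-complete when $k\ge4$, although its satisfiability problem is NP-complete for every fixed $k$. Without equality it stays within coNExp$^{\rm NP}$. The Ackermann class is coNExp$^{\rm NP}$-complete, and the equality-free Gödel class is Tower-complete. We also show that unary circumscription can destroy decidability: it does so for two-variable logic with two equivalence relations, and for a fragment whose satisfiable sentences have models of quadratic size.

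## 1 Introduction

Circumscription (McCarthy 1980) captures default assumptions by considering only the models in which certain predicates are minimal. An established way to keep it decidable is to start from a decidable logic and to minimize or fix only unary predicates. We call this *unary circumscription*. Bonatti, Lutz, and Wolter (2009) developed it for description logics. Lutz and Manière (2024) extended it to the two-variable fragment FO², its counting extension, and the guarded fragment GF. All three remain decidable, but the costs differ widely: consequence is coNExp$^{\rm NP}$-complete for FO² and Tower-complete for GF.

The lower bound for GF is driven by existential rules, which generate ever larger sets of anonymous elements. A universal sentence generates no elements, and one might expect it to be harmless. This raises two questions. *Does the explosion need axioms that generate elements? And how does the cost of unary circumscription depend on the quantifier prefix?*

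We answer both by classifying all prefix classes that begin with $\exists^*$, over relational signatures with constants. The premise and the negated conclusion are taken from the class. Table 1 shows the result, which also holds for the combined complexity of atomic queries.

| Prefix | Without equality | With equality |
|---|---|---|
| $\exists^*$ | $\Pi^p_2$ | $\Pi^p_2$ |
| $\exists^*\forall$ | coNExp | coNExp |
| $\exists^*\forall\exists,\dots,\exists^*\forall\exists^*$ | coNExp$^{\rm NP}$ | coNExp$^{\rm NP}$ |
| $\exists^*\forall^2$ | coNExp$^{\rm NP}$ | coNExp$^{\rm NP}$ |
| $\exists^*\forall^3$ | coNExp$^{\rm NP}$ | 2Exp$^{\rm NExp}$ |
| $\exists^*\forall^4,\dots,\exists^*\forall^*$ | coNExp$^{\rm NP}$ | Tower |
| $\exists^*\forall^2\exists,\dots,\exists^*\forall^2\exists^*$ | Tower | undecidable |
| all others | undecidable | undecidable |

*Table 1: Unary circumscribed consequence. Each complexity class indicates completeness. The undecidable entries are inherited from classical satisfiability.*

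We begin with the Ramsey class, $\exists^*\forall^*$ with equality. A universal sentence can bound the size of a predicate from above, and circumscription can demand that the bound is attained. By the pigeonhole principle, every permitted element is then present. With four variables, a set of $s$ elements controls a set of $2^s$ elements in this way, and iteration takes us from NP to Tower. With three variables, a refinement of Ramsey's (1930) argument shows that each step is only polynomial. There can be exponentially many steps, however, which leads to a class at the third exponential level. If the number of variables is unbounded, Tower-hardness holds even with one minimized predicate and no fixed ones.

Decidability for the Ramsey class is to be expected from work on theory combination, which computes the possible cardinalities of its unary predicates (Wies, Piskac, and Kuncak 2009; Chocron, Fontaine, and Ringeissen 2014). Our contribution is the exact complexity. It is also known that sentences without quantifier alternation can define graphs whose size is a tower in the quantifier depth (Pikhurko, Spencer, and Verbitsky 2007). Zhang and Ying (2010) studied classical fragments under circumscription with regard to satisfiability. That problem behaves differently from consequence, since every sentence with a finite model has a minimal one.

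The Ackermann class $\exists^*\forall\exists^*$ turns out to be no harder than FO². The Gödel class, $\exists^*\forall^2\exists^*$ without equality, is as hard as GF. Two universal quantifiers cannot compare two bit strings position by position, so we compare both with a third string, recursively. For all Tower entries, the data complexity is elementary but admits no uniform bound. For the other decidable entries it is in $\Pi^p_2$.

Every decidable class in Table 1 thus stays decidable. We close by showing that this is not a general law.

## 2 Preliminaries

Signatures contain constants and predicates of positive arity. For $k,m\in\mathbb N\cup\{*\}$, the class $\exists^*\forall^k\exists^m$ consists of the prenex sentences with any number of existential quantifiers, then at most $k$ universal ones, then at most $m$ existential ones. Every class that begins with $\exists^*$ and has no decidable entry in Table 1 contains $\forall\exists\forall$, or $\forall^3\exists$, or $\forall^2\exists$ with equality. Its satisfiability problem is therefore undecidable (Börger, Grädel, and Gurevich 1997).

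**Circumscription.** We use the semantics of Lutz and Manière (2024). A *pattern* $\mathsf{CP}=(\prec,\mathsf M,\mathsf F)$ consists of disjoint finite sets of *minimized* and *fixed* unary predicates and a strict partial order $\prec$ on $\mathsf M$. All other predicates vary. We have $\mathfrak B<_{\mathsf{CP}}\mathfrak A$ if

1. the structures have the same universe and agree on the constants and on $\mathsf F$;
2. every $P\in\mathsf M$ with $P^{\mathfrak B}\not\subseteq P^{\mathfrak A}$ has a $Q\prec P$ with $Q^{\mathfrak B}\subsetneq Q^{\mathfrak A}$;
3. some $P\in\mathsf M$ has $P^{\mathfrak B}\subsetneq P^{\mathfrak A}$, and $Q^{\mathfrak B}=Q^{\mathfrak A}$ for all $Q\prec P$.

A *database* $D$ is a finite set of ground atoms whose constants denote themselves. We write $(\phi,D)\models_{\mathsf{CP}}\psi$ if there is no *countermodel*, that is, no $<_{\mathsf{CP}}$-minimal model of $\phi$ and $D$ that falsifies $\psi$. Models may be infinite.

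Given a class, $\phi$ and $\neg\psi$ must belong to it. *Circumscribed consequence* is the case $D=\emptyset$, and *AQ-querying* is the case where $\psi$ is a ground atom. In data complexity, only $D$ is the input. Our upper bounds cover the general problem.

**Example 1.** Let $\beta$ be the $\forall^3$ sentence saying that $E$ is symmetric and that no three distinct elements of $G$ are pairwise $E$-related or pairwise unrelated. Take $\phi=\mathsf{Ab}(c)\vee\beta$, minimize $\mathsf{Ab}$, and fix $G$. A suitable $E$ exists iff $|G|\le5$. Hence a minimal model satisfies $\mathsf{Ab}(c)$ iff $|G|\ge6$. Circumscription has turned an upper bound on $|G|$ into a lower bound.

**Complexity classes.** Let $\mathsf{tower}(0,x)=x$ and $\mathsf{tower}(i+1,x)=2^{\mathsf{tower}(i,x)}$. The class Tower consists of the problems decidable in time $\mathsf{tower}(f(n),1)$ for an elementary $f$, and Tower-hardness refers to elementary reductions (Schmitz 2016). All other reductions are polynomial. The class 2Exp$^{\rm NExp}$ is doubly exponential time with a NExp oracle. It lies between 3NExp $\cup$ co3NExp and 3ExpSpace.

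## 3 Small Countermodels

Fix an input, without loss of generality with at least one constant. Put
$$\Sigma=\mathsf M\cup\mathsf F,\qquad T=2^{|\Sigma|},\qquad \ell=|\phi\wedge\neg\psi|+|\Sigma|,\qquad n=\ell+|D|.$$
The *colour* of an element is the set of predicates from $\Sigma$ that it satisfies. An element is *named* if it is the value of a constant. The *shadow* of a structure is its reduct to $\Sigma$ and the constants. For structures with the same universe and constants, whether $\mathfrak B<_{\mathsf{CP}}\mathfrak A$ holds depends only on which pairs (colour in $\mathfrak A$, colour in $\mathfrak B$) occur.

For a prenex sentence $\chi$, let $\chi^\circ$ result from replacing its leading existential variables by fresh constants.

**Definition 1.** A nondecreasing function $g$ is a *threshold* for $\chi$ if the following holds. Let $\mathfrak A\models\chi^\circ$, and let $\Delta\subseteq A$ be a finite nonempty set containing the values of the constants of $\chi^\circ$. Suppose that each colour $t$ occurring outside $\Delta$ occurs there at least $g(|\Delta|)$ times, and choose a cardinal $\kappa_t\ge g(|\Delta|)$ for each such $t$. Then $\chi^\circ$ has a model that agrees with $\mathfrak A$ on $\Delta$ and whose remaining elements are exactly $\kappa_t$ elements of each such colour $t$.

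Let $g$ be a threshold for both $\phi$ and a prenex form of $\phi\wedge\neg\psi$. Define
$$N_0=0,\qquad N_{i+1}=n+g(n+TN_i),\qquad N=N_{T+1}.$$
Two shadows are *similar* if they agree on their named elements and, for each colour, their numbers of elements are equal or both at least $N$. The next two proofs adapt the stabilization and cloning arguments that Lutz and Manière give for GF.

**Lemma 1.** *Let $\chi$ be $\phi$ or $\phi\wedge\neg\psi$. If a shadow expands to a model of $\chi$ and $D$, then so does every similar shadow.*

*Proof.* Let $\mathfrak A$ be such an expansion. One of the $T+1$ disjoint intervals $[N_i,N_{i+1})$ contains the size of no colour class. Let $\Delta$ consist of the named elements, witnesses for the leading existential variables, and all colour classes of size below $N_i$. Then $|\Delta|\le n+TN_i$.

The small colour classes have the same size in both shadows. In both, each other class has at least $N_{i+1}\ge n+g(|\Delta|)$ elements, and at most $n$ of these lie in $\Delta$. Definition 1 thus yields a model with the named part and the colour class sizes of the second shadow. It satisfies $D$ because it agrees with $\mathfrak A$ on $\Delta$. ∎

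**Proposition 1.** *If there is a countermodel, then there is one with at most $T^2N$ elements.*

*Proof.* Let $\mathfrak A$ be a countermodel. In its shadow, cut every colour class with more than $TN$ elements down to $TN$ elements, keeping the named ones. By Lemma 1, the result expands to a model $\mathfrak A'$ of $\phi\wedge\neg\psi$ and $D$.

Suppose that $\mathfrak B'<_{\mathsf{CP}}\mathfrak A'$ is a model of $\phi$ and $D$. For each colour $t$ that was cut, at least $N$ of its remaining elements have a common colour $t'$ in $\mathfrak B'$. Add the deleted elements of colour $t$ to the shadow of $\mathfrak B'$, giving them colour $t'$. The new shadow is similar to the old one, so it expands to a model $\mathfrak B$ of $\phi$ and $D$ with universe $A$. The same colour pairs occur between $\mathfrak A$ and $\mathfrak B$ as between $\mathfrak A'$ and $\mathfrak B'$. Hence $\mathfrak B<_{\mathsf{CP}}\mathfrak A$, a contradiction. ∎

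## 4 Upper Bounds

### 4.1 Thresholds

The classes differ in how fast their thresholds grow with $d=|\Delta|$.

**Proposition 2.** *A sentence $\chi$ with $|\chi|+|\Sigma|\le\ell$ has a threshold of the following order.*

| | Class | $g(d)$ |
|---|---|---|
| 1 | $\exists^*\forall^*$ without equality | $1$ |
| 2 | $\exists^*\forall^2$ | $2^{\mathrm{poly}(\ell)}$ |
| 3 | $\exists^*\forall^k$, $k\ge1$ | $\mathsf{tower}(O(k),d+\ell)$ |
| 4 | $\exists^*\forall^3$ | $(d+2)^E$ with $E=2^{2^{\mathrm{poly}(\ell)}}$ |
| 5 | $\exists^*\forall^2\exists^*$ without equality | $\mathsf{tower}(O(1),d+\ell)$ |
| 6 | $\exists^*\forall\exists^*$ | $2^{\mathrm{poly}(\ell)}\log(d+2)$ |

*Proof.* Let $\mathfrak A$ and $\Delta$ be as in Definition 1. We may assume $\Delta\ne A$.

*Point 1.* Restrict $\mathfrak A$ to $\Delta$ and one further element of each colour occurring outside $\Delta$. Replace each further element by $\kappa_t$ indistinguishable copies. The first step preserves universal sentences, and the second preserves equality-free ones.

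For Points 2 to 4, let $K\subseteq\Delta$ be the set of values of the constants of $\chi^\circ$, so $|K|\le\ell$. A ground atom is *relevant* if it instantiates an atom of $\chi^\circ$ or an atom $P(x)$ with $P\in\Sigma$. Only relevant atoms need to be defined outside $\Delta$.

Let $X\supseteq K$, and let $\bar a$ be a tuple of $j$ distinct elements outside $X$. Its *type over $X$* is the set of true relevant atoms with arguments in $X\cup\bar a$, with the entries of $\bar a$ replaced by variables. With $k$ universal quantifiers there are at most $2^{\ell(j+|X|)^k}$ such types. We write $\mathsf{tp}(\bar a)$ for the type over $K$. A structure that agrees with $\mathfrak A$ on $K$ satisfies $\chi^\circ$ if each of its tuples of length at most $k$ has a type over $K$ that occurs in $\mathfrak A$.

*Point 2.* Let $g$ exceed the number of types of single elements over $K$. For each colour $t$ outside $\Delta$, choose distinct $a_t,b_t\notin\Delta$ of colour $t$ and of equal type. Add $\kappa_t$ copies of $a_t$ to $\Delta$. Give two copies of the same $a_t$ the type $\mathsf{tp}(a_tb_t)$, in either order. Give every other pair the type of its originals.

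*Point 3.* This is Ramsey's argument. A *row* is a tuple outside $\Delta$ that has one element of each colour occurring there, in a fixed order. Take a sequence of $g(d)$ disjoint rows, and classify its increasing $k$-tuples of rows by their type over $\Delta$. By the bound of Erdős and Rado (1952), a threshold of the stated order yields $2k$ rows on which this type is constant.

For $j\le k$, all increasing $j$-tuples among the first $k$ of these rows have a common type $\tau_j$, as one sees by appending the last $k-j$ rows. Add to $\Delta$ a sufficiently large linearly ordered set of fresh rows, and give each increasing $j$-tuple of them the type $\tau_j$ over $\Delta$. This is a model. Delete elements until the cardinals $\kappa_t$ are met.

*Point 4.* We avoid types over $\Delta$, which are exponentially many in $d$. The number $L=2^{\ell(2T+\ell)^3}$ bounds the number of types over $K$ of any given length up to $2T$. The *link* of two disjoint rows $\bar a,\bar b$ is $\mathsf{tp}(\bar a\bar b)$. A link $\tau$ *fits* a row $\bar a$ *at* $\delta\in\Delta\setminus K$ if there are disjoint rows $\bar b,\bar b'$ with link $\tau$ and
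$$\mathsf{tp}(\delta\bar b)=\mathsf{tp}(\delta\bar b')=\mathsf{tp}(\delta\bar a).$$
The *record* of $\bar a$ lists, for each link that fails to fit $\bar a$ at some $\delta$, one such $\delta$ together with $\mathsf{tp}(\delta\bar a)$. There are at most $(1+dL)^L$ records.

If disjoint rows $\bar a,\bar a'$ have the same record, then their link fits $\bar a$ at every $\delta$. Otherwise the record would list, for this link, a $\delta$ at which it does not fit. Equality of the records gives $\mathsf{tp}(\delta\bar a)=\mathsf{tp}(\delta\bar a')$, so $\bar a,\bar a'$ themselves show that it does fit there.

Let $g(d)=3\,L!\,(1+dL)^L$. In a sequence of $g(d)$ disjoint rows, $3\,L!$ share a record. Every $L$-colouring of the pairs from $3\,L!$ points has a monochromatic triangle. We obtain rows $\bar a_1,\bar a_2,\bar a_3$ such that $\mathsf{tp}(\bar a_i\bar a_j)$ is the same link $\tau$ for all $i<j$, and $\tau$ fits $\bar a_1$ everywhere. Both halves of $\tau$ equal $\mathsf{tp}(\bar a_1)$.

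Add a large linearly ordered set of fresh rows to $\Delta$, and prescribe types as follows:

- each row has the type of $\bar a_1$ over $\Delta$;
- each $\delta\in\Delta\setminus K$ followed by two increasing rows has type $\mathsf{tp}(\delta\bar b\bar b')$, where $\bar b,\bar b'$ show that $\tau$ fits $\bar a_1$ at $\delta$;
- any three increasing rows have type $\mathsf{tp}(\bar a_1\bar a_2\bar a_3)$.

On their overlaps, these prescriptions give $\mathsf{tp}(\delta\bar a_1)$, $\tau$, or restrictions of these, so they are consistent. They cover every set of three elements, so the result is a model. Again delete surplus elements.

*Point 5.* We eliminate $\Delta$. For each predicate and each way of filling some but not all of its positions with elements of $\Delta$, introduce a predicate for the remaining positions. Replace each quantifier of $\chi^\circ$ by the conjunction or disjunction of its instances in $\Delta$ and a quantifier over the remaining elements. Replace atoms inside $\Delta$ by their truth values. Finally, state that exactly the colours of $A\setminus\Delta$ occur.

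The result is equivalent to an equality-free $\forall^2\exists^*$ sentence of length at most $(d+2)^{\mathrm{poly}(\ell)}$, and it has a model on $A\setminus\Delta$. Every satisfiable sentence of this form has a model of size exponential in its length (Fiuk, Kieroński, and Michielini 2024). Put $\Delta$ back into such a model, and add indistinguishable copies of the other elements to reach the $\kappa_t$.

*Point 6* uses a probabilistic construction, given in Appendix A. ∎

### 4.2 Decision Procedures

**Theorem 1.** *The upper bounds in Table 1 hold. The data complexity is elementary for the Tower entries and in $\Pi^p_2$ for the other decidable entries.*

*Proof.* Each class in Proposition 2 is closed under conjunction up to equivalence, so Proposition 1 applies. Solving the recurrence for $N$ gives:

- $N\le n\cdot2^{\mathrm{poly}(\ell)}$ for Points 1, 2 and 6;
- $N\le(n+2)^{(E+2T)^{T+1}}$ for Point 4, which is triply exponential;
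- $N\le\mathsf{tower}(O(kT),n)$ for Points 3 and 5, with $k$ the number of universal quantifiers.

To refute a consequence, guess a model of $\phi\wedge\neg\psi$ and $D$ with at most $T^2N$ elements, and ask an NP oracle for a smaller model of $\phi$ and $D$ on the same universe. This gives the coNExp$^{\rm NP}$ and Tower bounds. Fixing $\ell$ gives the bounds on data complexity. Three cases remain.

*The class $\exists^*\forall^3$.* We use the census technique (Hemachandra 1989). A *profile* is an isomorphism type of shadows with at most $T^2N$ elements. It is given by the named part and $T$ numbers, so there are triply exponentially many. Call it *good* if it expands to a model of $\phi$ and $D$.

On queries padded to doubly exponential length, a NExp oracle can test whether there are at least $m$ good profiles. Binary search finds their exact number with doubly exponentially many queries. A final query guesses that many good profiles with their models, and thus obtains the complete list. It also guesses a model of $\phi\wedge\neg\psi$ and $D$ with at most $T^2N$ elements, and checks that no $<_{\mathsf{CP}}$-smaller recolouring has a good profile. Up to isomorphism, a recolouring is given by the new colours of the named elements and a $T\times T$ matrix of numbers. All recolourings can therefore be inspected in triply exponential time.

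*The class $\exists^*\forall$.* It suffices to test minimality of an exponential-size model in exponential time. Whether $\mathfrak B<_{\mathsf{CP}}\mathfrak A$ holds depends only on which predicates of $\Sigma$ gain an element and which lose one. Enumerate all choices of

- such gains and losses that make $\mathfrak B$ smaller;
- a set $X$ consisting of the named elements, witnesses for the existential variables, and an element for each gain and each loss;
- truth values for the polynomially many relevant atoms over $X$.

Check each choice on $X$. A relevant atom has at most one argument value outside $K$. So for each $a\notin X$ separately, we can search for values of the at most $\ell$ relevant atoms containing $a$ that satisfy the matrix at $a$ and cause only the chosen gains and losses.

*The class $\exists^*$.* Restrict a countermodel to the named elements and the witnesses for $\phi$ and $\neg\psi$. The restriction is minimal. Indeed, a smaller model would remain a model after adding the deleted elements with their old colours, and would then be smaller than the original. Countermodels of linear size yield $\Pi^p_2$. ∎

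## 5 Lower Bounds

All our reductions minimize a single predicate and use no priorities. Fix a finite set $\mathsf F$ of unary predicates. Two structures are *$\mathsf F$-equal* if they have the same universe and agree on $\mathsf F$ and the constants. A *gap* for sentences $(\alpha,\beta)$ is a model of $\alpha$ that is not $\mathsf F$-equal to any model of $\beta$.

**Lemma 2.** *Let $\mathsf{Ab}$, $\mathsf{Goal}$ and $c$ be fresh, let $\mathsf{CP}$ minimize $\mathsf{Ab}$ and fix $\mathsf F$, and let*
$$\phi=(\mathsf{Ab}(c)\wedge\neg\mathsf{Goal}(c)\wedge\alpha)\vee(\neg\mathsf{Ab}(c)\wedge\mathsf{Goal}(c)\wedge\beta).$$
*Then $\phi\not\models_{\mathsf{CP}}\mathsf{Goal}(c)$ iff there is a gap.*

*Proof.* Take a model of the first disjunct. If it is $\mathsf F$-equal to a model of $\beta$, then there is a smaller model of $\phi$, with $\mathsf{Ab}$ empty. If it is not, it becomes minimal once we set $\mathsf{Ab}=\{c\}$. ∎

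The two disjuncts are selected by mutually exclusive ground conditions. So if $\alpha$ and $\beta$ have a common prefix, then $\phi$ can be written with that prefix. Using fresh varying predicates as selectors, we treat disjunctions inside $\beta$ in the same way.

We encode computations by tilings. A *tiling system* specifies tiles, horizontal and vertical compatibility, and the tiles allowed along each side of a rectangle. The tiles allowed in a bottom cell depend on a *mark* from $\{0,1\}$. The standard encoding computes, in polynomial time from a nondeterministic machine $\mathcal M$ and a word $w$, a system with the following property. Let $s'\ge s>|w|$ and $u\in\{0,1\}^s$. Suppose that all runs of $\mathcal M$ on $w$, with $u$ on a second track, halt within $s-2$ steps. Then the rectangle of width $s$ and height $s'$ with marks $u$ can be tiled iff $\mathcal M$ accepts.

The lowest entries of Table 1 are treated in Appendix B.

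**Theorem 2.** *Without equality and with an atomic conclusion, circumscribed consequence is $\Pi^p_2$-hard for $\exists^*$, coNExp-hard for $\exists^*\forall$, and coNExp$^{\rm NP}$-hard for $\forall^2$ and for $\forall\exists$.*

### 5.1 Ladders

We use disjoint *levels* $S_0,\dots,S_h$, defined by fixed predicates, with intended sizes $s_0,\dots,s_h$. Level $i$ is *exact* if it has $s_i$ elements and the varying predicates $\mathsf{First}$, $\mathsf{Last}$, $\mathsf{Succ}$, restricted to it, are the endpoints and the successor relation of a linear order.

Level 0 is given by a database $D$ with $s_0$ constants. It asserts $S_0$ and a varying predicate $\mathsf{Named}$ of all of them. It also specifies a linear order on them through $\mathsf{First}$, $\mathsf{Last}$, $\mathsf{Succ}$, and a bit string through a varying unary predicate $U$. Negative facts are stated using complement predicates. A $\forall^2$ sentence $\mu_0$ says that the levels are disjoint and that each predicate is disjoint from its complement. This forces the constants to be distinct, so $D$ can serve equally as a database or as a conjunct. Level 0 is exact iff it has no further elements.

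Each construction below supplies sentences $\mu_i$ describing the levels $i\ge1$, and sentences $\varepsilon_i$ detecting a wrong size. Put $\varepsilon_0=\exists x\,(S_0(x)\wedge\neg\mathsf{Named}(x))$ and
$$\lambda=D\wedge\mu_0\wedge\dots\wedge\mu_h,\qquad \varepsilon=D\wedge(\varepsilon_0\vee\dots\vee\varepsilon_h).$$
We call $(\lambda,\varepsilon)$ a *ladder* if $\lambda$ has a model with all levels exact, and a model of $\lambda$ is $\mathsf F$-equal to a model of $\varepsilon$ iff one of its levels is not exact.

Our universal sentences will have the following property.

> (†) Suppose that level $i$ is exact. Every model of $\mu_{i+1}$ determines an injective labelling of $S_{i+1}$ by $\{0,\dots,s_{i+1}-1\}$, and $\mathsf{First}$, $\mathsf{Last}$, $\mathsf{Succ}$ hold precisely for label $0$, label $s_{i+1}-1$, and consecutive labels. Every injective labelling can be obtained by choosing the varying atoms that involve $S_{i+1}$.

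**Lemma 3.** *Under (†), setting $\varepsilon_i=\mu_0\wedge\dots\wedge\mu_i\wedge\forall x\,(S_i(x)\to\neg\mathsf{First}(x))$ for $i\ge1$ yields a ladder.*

*Proof.* Bijective labellings give an exact model. Now take any model of $\lambda$ with a first inexact level $i$. If $i=0$, the level has an extra element and $\varepsilon_0$ can be satisfied. Otherwise $|S_i|<s_i$, and relabelling $S_i$ without label $0$ satisfies $\varepsilon_i$.

Conversely, suppose that all levels have their intended sizes. Then $D\wedge\varepsilon_0$ fails. In a model of $D\wedge\varepsilon_i$ with $i\ge1$, levels $0,\dots,i$ would be exact by induction. So $S_i$ would have a first element, a contradiction. ∎

We need one more device. If level $i$ is exact, the truth values of $Y(\bar x,y)$ for $y\in S_i$ form a bit string, the *track* $Y(\bar x)$. A deterministic finite automaton can be run on several tracks. We use a predicate $Q(\bar x,y)$ for each state, constrain it at the first position and between each position $y$ and its successor $y'$, and store the verdict in a predicate on $\bar x$. This needs only the variables $\bar x,y,y'$. Since successors are unique, $y'$ may be quantified universally or existentially.

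### 5.2 Four Universal Quantifiers

**Theorem 3.** *For $\exists^*\forall^4$ with equality, circumscribed consequence with an atomic conclusion is Tower-hard. For every $j\ge1$, some fixed sentence, pattern and AQ are $j$-Exp-hard in data complexity.*

*Proof.* Let $\mathsf F=\{S_0,\dots,S_h\}$ and $s_{i+1}=2^{s_i}$. The label of $x\in S_{i+1}$ is the number written on the track $\mathsf{Bit}(x)$, least significant bit first. Automata on this track define $\mathsf{First}(x)$ and $\mathsf{Last}(x)$, and make $U(x)$ true iff the track equals $U$ on level $i$. Automata on the tracks of two elements define $\mathsf{Succ}(x,x')$ and equality of labels, $\mathsf{Eq}(x,x')$. Adding $\mathsf{Eq}(x,x')\to x=x'$ gives a $\forall^4$ sentence $\mu_{i+1}$ that satisfies (†).

Let $\mathsf{tile}$ be the $\forall^3$ sentence that uses one binary predicate per tile to describe a tiling with rows $S_h$, columns $S_{h-1}$, and marks $U$. By Lemma 3, $(\lambda\wedge\mathsf{tile},\varepsilon)$ has a gap iff the tiling exists.

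For Tower-hardness, padding lets us start from a language decided in time $\mathsf{tower}(|w|,1)$. Take $s_0=2$, $h=|w|+O(1)$, and a machine for the complement that ignores the marks. Then apply Lemma 2.

For data complexity, let $\mathcal L$ be $j$-Exp-complete and $h=j+2$. Let $D$ write on level 0 the number $v_1$ with binary representation $1w$. On each level $i\ge1$, the predicate $U$ then marks only position $v_i$, where $v_{i+1}=2^{v_i}$. A fixed machine with empty input finds the mark $v_{j+1}$, recovers $w$, and accepts iff $w\notin\mathcal L$. Since $v_{j+1}\le\mathsf{tower}(j+1,|w|+1)$, it halts within $s_{j+1}-2$ steps when $s_0$ is a suitable polynomial in $|w|$. Only $D$ depends on $w$. ∎

### 5.3 Three Universal Quantifiers

**Theorem 4.** *For $\exists^*\forall^3$ with equality, circumscribed consequence with an atomic conclusion is 2Exp$^{\rm NExp}$-hard.*

*Proof.* We write the level of an element in binary, using $p$ fixed predicates. Let $h=2^p-1$, $s_0=2$ and $s_{i+1}=s_i^2$, so that $s_h$ is triply exponential in $p$.

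Let $x,x'$ range over level $i+1$, let $y,y'$ range over level $i$, and let $j\in\{1,2\}$. An automaton checks that the track $P_j(x)$ contains exactly one 1. The label of $x$ is the resulting pair of positions. We add
$$\begin{aligned}
P_j(x,y)&\to(\mathsf{First}_j(x)\leftrightarrow\mathsf{First}(y))\wedge(\mathsf{Last}_j(x)\leftrightarrow\mathsf{Last}(y)),\\
P_j(x,y)&\to(P_j^+(x,y')\leftrightarrow\mathsf{Succ}(y,y')),\\
P_j(x',y)&\to(\mathsf{Eq}_j(x,x')\leftrightarrow P_j(x,y))\wedge(\mathsf{Succ}_j(x,x')\leftrightarrow P_j^+(x,y)),\\
\mathsf{Eq}_1(x,x')\wedge\mathsf{Eq}_2(x,x')&\to x=x'.
\end{aligned}$$
The predicates $\mathsf{First}$, $\mathsf{Last}$, $\mathsf{Succ}$ of the lexicographic order on labels are Boolean combinations of the indexed ones. This gives (†) with three variables.

Comparisons between levels are quantifier-free formulas of polynomial size, so one short sentence expresses all $\mu_i$. For $\varepsilon$, we store the index $i$ in $p$ varying predicates on an existentially quantified element and restrict the axioms to the levels up to $i$. Thus the ladder of Lemma 3 has size polynomial in $p$.

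Now take a doubly exponential oracle machine and an input $w$. We may assume that, whatever the answers, it respects its time bound and asks exactly $m$ queries. Read a number $v<2^m$ as a sequence of answers, most significant bit first. Call $v$ *sound* if every query answered yes in the resulting run belongs to the oracle. The correct sequence is the largest sound one, since any larger sequence gives a wrong yes at the first difference.

Soundness can be verified nondeterministically in triply exponential time. So there are nondeterministic machines $\mathcal M_1,\mathcal M_2$ with this time bound that read $v$ in unary from the marks, reject on counting $2^m$ marks, and otherwise behave as follows:

- $\mathcal M_1$ accepts iff $v$ is sound and its run is accepting;
- $\mathcal M_2$ accepts iff some $v'>v$ is sound.

The oracle machine accepts $w$ iff some $v$ is accepted by $\mathcal M_1$ but not by $\mathcal M_2$.

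Choose $p$ polynomial in $|w|$ so that $s_h-2$ exceeds $2^m$ and both running times. Let $W$ be a further fixed predicate. Let $\mathsf{tile}_j$ say that $W$ is an initial segment of $S_h$ and that $S_h\times S_h$ is tiled for $\mathcal M_j$ with marks $W$. Put
$$\alpha=\lambda\wedge\mathsf{tile}_1,\qquad\beta=\varepsilon\vee(\lambda\wedge\mathsf{tile}_2).$$
In a gap all levels are exact, and so are those of every $\mathsf F$-equal model of $\lambda$. All these models share the number $v=|W\cap S_h|$. Hence a gap exists iff the oracle machine accepts $w$. The class 2Exp$^{\rm NExp}$ is closed under complement, so Lemma 2 completes the proof. ∎

### 5.4 The Gödel Class

**Theorem 5.** *Both statements of Theorem 3 also hold for $\exists^*\forall^2\exists$ without equality.*

*Proof.* We use the same levels and sizes, but now the axioms bound the levels from below. We add varying *helper* predicates $H_1,\dots,H_h$, which $\mu_0$ makes disjoint from each other and from the levels.

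To define $\mu_{i+1}$, write $S=S_{i+1}$ and $H=H_{i+1}$. Automata, with $y'$ quantified existentially, enforce the following.

- For $x\in S$, the track $\mathsf{Inc}(x)$ is $\mathsf{Bit}(x)+1$ modulo $s_{i+1}$. The predicates $\mathsf{First}$, $\mathsf{Last}$ and $U$ are defined as before.
- For $b\in H$, the track $\mathsf{Ptr}(b)$ has exactly one 1, at a position $p(b)$. The track $\mathsf{Ptr}^+(b)$ has a 1 precisely at $p(b)+1$, if that position exists. The atoms $\mathsf{Start}(b)$ and $\mathsf{End}(b)$ say that $p(b)$ is the first and the last position, respectively.

For $a\in S\cup H$, $b\in H$, $x,x'\in S$ and $Y\in\{\mathsf{Bit},\mathsf{Inc}\}$, we add

1. $\mathsf{Ag}_Y(a,b)\to\exists z{\in}S_i\,\big(\mathsf{Ptr}(b,z)\wedge(Y(a,z)\leftrightarrow\mathsf{Bit}(b,z))\big)$;
2. $\mathsf{Next}(a,b)\to\exists z{\in}S_i\,\big(\mathsf{Ptr}(b,z)\wedge\mathsf{Ptr}^+(a,z)\big)$;
3. $\mathsf{Ag}_Y(a,b)\wedge\neg\mathsf{End}(b)\to\exists z{\in}H\,\big(\mathsf{Next}(b,z)\wedge\mathsf{Ag}_Y(a,z)\wedge\mathsf{Ag}_{\mathsf{Bit}}(b,z)\big)$;
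4. $\mathsf{Succ}(x,x')\to\neg\mathsf{Last}(x)\wedge\exists z{\in}H\,\big(\mathsf{Start}(z)\wedge\mathsf{Ag}_{\mathsf{Inc}}(x,z)\wedge\mathsf{Ag}_{\mathsf{Bit}}(x',z)\big)$;
5. $\neg\mathsf{Last}(x)\to\exists z{\in}S\ \mathsf{Succ}(x,z)$;
6. $\exists z{\in}S\ \mathsf{First}(z)$.

*What the axioms force.* Let level $i$ be exact. We claim that $\mathsf{Ag}_Y(a,b)$ implies that $Y(a)$ and $\mathsf{Bit}(b)$ agree from position $p(b)$ on. The proof is by downward induction on $p(b)$. Axiom 1 handles position $p(b)$. If this is not the last position, Axioms 3 and 2 give a helper $z$ with $p(z)=p(b)+1$. By induction, both tracks agree with $\mathsf{Bit}(z)$ on the later positions.

By Axiom 4, $\mathsf{Succ}$ therefore increments labels. By Axioms 5 and 6, all labels occur. Thus $|S|\ge s_{i+1}$, and the level is exact if equality holds. Axioms 3 and 4 also force a separate helper for each pair $(p,\sigma)$ in which $\sigma$ is the suffix, from position $p$ on, of a nonzero label.

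*The standard model.* Take exact levels and precisely these helpers. The helper $(p,\sigma)$ points to $p$, and its $\mathsf{Bit}$ track is $\sigma$ preceded by zeros. Let $\mathsf{Ag}_Y(a,b)$ hold iff the tracks agree from $p(b)$ on and either $a\in S$, or $a\in H$, $Y=\mathsf{Bit}$ and $p(a)<p(b)$. Let $\mathsf{Next}$ connect helpers with consecutive pointers. All axioms hold. In Axiom 3, the witness for $b=(p,\sigma)$ is obtained by advancing $p$ and dropping the first bit of $\sigma$, so it does not depend on $Y$.

*The ladder.* For $i\ge1$, let $\varepsilon_i$ assert $\mu_0,\dots,\mu_{i-1}$, and $\mu_i$ with $S_i$ replaced by a varying predicate that is a proper subset of $S_i$. Suppose that $i\ge1$ is the first inexact level of a model of $\lambda$. Then $|S_i|>s_i$, and $H_1,\dots,H_i$ have at least their standard sizes. So we can satisfy $\varepsilon_i$ by a copy of the standard model up to level $i$. If instead all levels have their intended sizes, then $D\wedge\varepsilon_i$ makes the levels below $i$ exact and requires a proper subset of $S_i$ with at least $s_i$ elements. This is impossible. Level 0 is treated as in Lemma 3, so we have a ladder.

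*One existential quantifier.* Write the tiling conditions with existentially quantified successors. Axiom 6 goes into the leading $\exists^*$. Write every other axiom as $\forall v\forall v'\exists z$, choosing $(v,v')$ to be

- $(a,y)$ with $y\in S_i$, for automata and horizontal tiling conditions;
- $(y,x)$ with $y\in S_i$, for vertical tiling conditions and for Axiom 5, where $y$ is a dummy;
- $(b,a)$ for Axioms 1 and 2;
- $(a,b)$ for Axiom 3;
- $(x,x')$ for Axiom 4.

Now let all axioms share one $z$. This only strengthens them. In the standard model, an ordered pair needs a witness under at most one of the five items, and one witness serves all axioms of that item. So the models constructed above remain models, and the reductions of Theorem 3 apply. ∎

### 5.5 No Fixed Predicates

By the proof of Theorem 1, consequence for $\exists^*\forall^k$ is elementary when both $k$ and the pattern are fixed. For GF without constants in equality atoms, fixing the pattern alone gives an elementary bound (Lutz and Manière 2024). For the Ramsey class it does not.

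**Theorem 6.** *For $\exists^*\forall^*$ with equality, circumscribed consequence is Tower-hard even with an atomic conclusion, one minimized predicate, and no fixed predicates.*

*Proof.* A *shift colouring* of a linear order colours its increasing $k$-tuples so that $(a_1,\dots,a_k)$ and $(a_2,\dots,a_{k+1})$ differ whenever $a_1<\dots<a_{k+1}$ (Erdős and Hajnal 1968). Let $s$ be the largest size of an order that has one with eight colours. It is finite by Ramsey's theorem.

A shift colouring $f$ of $i$-tuples with $2^m$ colours yields one of $(i+1)$-tuples with $2m$ colours. Following Cole and Vishkin (1986), record a bit position where $f(a_1,\dots,a_i)$ and $f(a_2,\dots,a_{i+1})$ differ, together with the bit of the former. Put $c_1=8$ and $c_{i+1}=2^{c_i/2}$. Starting from an injective colouring of $c_k$ points, we obtain $s\ge c_k\ge\mathsf{tower}(k,1)$.

Let $\rho$ be a universal sentence saying that

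- a 4-ary predicate $\sqsubset$ is a strict partial order on pairs;
- distinct diagonal pairs $(x,x)$ and $(y,y)$ are comparable;
- eight $2k$-ary predicates colour the $\sqsubset$-increasing $k$-tuples of pairs, subject to the shift condition.

In a model of $\rho$, every chain has at most $s$ pairs, so there are at most $s$ elements. Conversely, every map $A^2\to\{1,\dots,s\}$ that is injective on the diagonal gives a model, by comparing and colouring values. It follows that
$$\beta=\forall x\forall y\,(x=y)\ \vee\ \big(\rho\wedge\exists u\exists u'\forall x\ (x,x)\sqsubset(u,u')\big)$$
has models of exactly the sizes $1,\dots,s-1$.

Write $x<y$ for $(x,x)\sqsubset(y,y)$. Let $\alpha$ consist of $\rho$, the axioms
$$\begin{aligned}
\mathsf{Succ}(x,y)&\to x<y\wedge\neg(x<z\wedge z<y),\\
x<y\wedge\neg\mathsf{Succ}(x,y)&\to(x,x)\sqsubset(x,y)\sqsubset(y,y),
\end{aligned}$$
existentially quantified least and greatest elements, and a tiling of $A\times A$ along $\mathsf{Succ}$ with all marks 0.

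In a model of size $s$, the predicate $\mathsf{Succ}$ is the successor relation, since a missing successor pair would create a chain of $s+1$ pairs. Conversely, a tiling of the $s\times s$ square gives a model on $\{1,\dots,s\}$: map $(x,y)$ to $x+1$ if $y>x+1$, and to $x$ otherwise. So, with $\mathsf F=\emptyset$, a gap exists iff this square can be tiled. Taking $k=|w|+O(1)$ and the machine used for Tower-hardness in Theorem 3 proves the claim. ∎

## 6 Losing Decidability

We consider two further decidable logics. The first is FO² with two predicates $E_1,E_2$ that must be equivalence relations (Kieroński and Otto 2012).

The second is a small instance of the stratified fragments of Abadi, Rabinovich, and Sagiv (2010). Fix a unary predicate $S$. A *stratified sentence* is a conjunction of a Ramsey sentence and sentences $\forall x\,(S(x)\to\exists y\,(\neg S(y)\wedge\theta))$ with $\theta$ quantifier-free. If it is satisfiable, it has a model of quadratic size: keep the named elements, the leading witnesses, and one $y$ for each of these and each conjunct.

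**Theorem 7.** *Unary circumscribed consequence with an atomic conclusion is undecidable for FO² with equality and two varying equivalence relations, and for stratified sentences with equality.*

*Proof.* It is undecidable whether a system of equations $v_i=1$, $v_i+v_j=v_l$ (with $i\ne j$) and $v_iv_j=v_l$ has a solution in $\mathbb N$ (Matiyasevich 1993). Add the equation $v_i=v_i$ for every $i$. Represent the variables by fixed predicates $Y_i$ and the number 1 by a fixed singleton predicate, all disjoint and outside $S$. Each equation then reads $|P\times P'|=|Q\times Q'|$ for unions $P,P',Q,Q'$ of these predicates.

List each equation in both orientations, and give each entry $e$ its own fixed predicate $X_e\subseteq S$, all disjoint. Let $\gamma$ state these conventions and that $E_1,E_2$ are equivalences.

Let $\mathsf{inj}(X,Q,Q')$ say that every element of $X$ is $E_1$-equivalent to an element of $Q$ and $E_2$-equivalent to an element of $Q'$, and that no two distinct elements of $X$ are equivalent under both relations. Choosing witnesses gives an injection $X\to Q\times Q'$. Conversely, injections for all the $X_e$ can be realized at once: let $E_j$ be the kernel of the map that sends each element of each $X_e$ to its $j$-th coordinate and fixes everything else.

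Let $\mathsf{inj}^-(X,Q,Q')$ say in addition that there are an $E_1$-closed set meeting $Q$ and an $E_2$-closed set meeting $Q'$ whose intersection avoids $X$. These sets are varying unary predicates. The sentence can be satisfied iff there is a non-surjective injection. Put
$$\alpha=\gamma\wedge\bigwedge_e\mathsf{inj}(X_e,Q_e,Q_e'),\qquad\beta=\gamma\wedge\bigvee_e\mathsf{inj}^-(X_e,P_e,P_e').$$

In a gap, $|P_e\times P'_e|\le|X_e|\le|Q_e\times Q'_e|$ for all $e$. Since both orientations are listed, these are equalities. The sets $X_e$ are finite, because an infinite set has a non-surjective injection into any set of the same size. In particular each $Y_i$ is finite, and the $|Y_i|$ solve the system. Conversely, a solution gives a gap by making $|X_e|$ the common value of the two sides.

Apart from transitivity, the sentence $\phi$ of Lemma 2 uses two variables. It is also equivalent to a stratified sentence. Indeed, $\gamma$ is common to both disjuncts and places all required witnesses in the nonempty complement of $S$, and the selectors and the conditions $X_e(x)$ can be moved into $\theta$. ∎

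## 7 Conclusion

Unary circumscription preserves decidability for all relational prefix classes that begin with $\exists^*$, but classical complexity says little about its cost. A better guide is the threshold $g$. Among the classes studied here, constant or logarithmic growth gives at most coNExp$^{\rm NP}$, polynomial growth gives 2Exp$^{\rm NExp}$, and exponential or faster growth gives Tower.

We have left several cases untouched. What happens for the decidable classes with function symbols, in particular Shelah's class? Do the lower bounds survive for Horn sentences? And what is the exact complexity of $\exists^*\forall^k$ when both $k$ and the pattern are fixed?

## A Proof of Proposition 2, Point 6

Let $\chi^\circ=\forall x\exists z_1\dots\exists z_m\,\theta$ with $m\ge1$. For each $a\in A$, fix witnesses. Let $\Lambda(a)$ consist of the true literals on the resulting instances of the relational atoms of $\theta$, together with the literals giving the colour of $a$. Then $|\Lambda(a)|\le\ell$. Consider an injection, defined on $\Delta$, $a$ and its witnesses, that fixes $\Delta$ and preserves $\Lambda(a)$. It supplies witnesses for the image of $a$.

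For $b\notin\Delta$, let $\Lambda(a)[b]$ be the set of literals in $\Lambda(a)$ that contain $b$ and no other element outside $\Delta$, with $b$ replaced by a variable. Put $\Theta(b)=\Lambda(b)[b]$.

*Representatives.* We construct a set $R\subseteq A\setminus\Delta$ with the following property: if a set $\Gamma$ of at most $\ell$ literals is disjoint from some $\Theta(b)$, then it is disjoint from $\Theta(r)$ for some $r\in R$. We use the search tree for representative families (Monien 1985).

The nodes are sets of literals, and the root is $\emptyset$. At a node $\Gamma'$, put into $R$ some $r$ with $\Theta(r)\cap\Gamma'=\emptyset$, if one exists. If one does and $|\Gamma'|<\ell$, create a child $\Gamma'\cup\{\xi\}$ for each $\xi\in\Theta(r)$. Given $\Gamma$, the element chosen at a maximal node contained in $\Gamma$ is as required. Also add to $R$ one element of each colour occurring outside $\Delta$. Then $|R|\le(\ell+1)^\ell+T$.

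*The model.* Let $B=\Delta\cup(R\times\{1,\dots,m\}\times\{1,\dots,J\})$. Copy $\mathfrak A$ on $\Delta$, let each $(r,j,i)$ satisfy $\Theta(r)$, and decide all other atoms by independent fair coins.

Consider $u\in B$. Put $a=u$ if $u\in\Delta$, and $a=r$ if $u=(r,j,i)$. Let $b_1,\dots,b_q$ be the distinct witnesses of $a$ outside $\Delta\cup\{a\}$. Each $\Lambda(a)[b_j]$ is consistent with $\Theta(b_j)$. Applying the property of $R$ to the negations of its literals, we find $r_j\in R$ such that it is consistent with $\Theta(r_j)$.

For each index $i$ other than the last coordinate of $u$, map $a$ to $u$ and $b_j$ to $(r_j,j,i)$. The literals of $\Lambda(a)$ that contain no $b_j$ are preserved. Each other literal is either guaranteed or decided by a coin, and different indices use different coins. So $u$ lacks witnesses with probability at most $(1-2^{-\ell})^{J-1}$.

For a suitable $J=2^{\mathrm{poly}(\ell)}\log(d+2)$, we have
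$$(d+|R|mJ)(1-2^{-\ell})^{J-1}<1.$$
Hence there is a model with $g(d)=|R|mJ$ elements outside $\Delta$, and these have exactly the required colours.

To reach the cardinals $\kappa_t$, add copies of elements $u\notin\Delta$. A copy relates to $B\setminus\{u\}$ as $u$ does. It uses the witnesses of $u$, with itself in place of $u$, and the old elements keep theirs. ∎

## B Proof of Theorem 2

By Lemma 2, it suffices to show that the existence of a gap is hard for the complementary class. Comparisons and increments of numbers written with unary predicates are expressed by quantifier-free formulas of polynomial size.

*The class $\exists^*$.* This case is essentially due to Eiter and Gottlob (1993). Given a quantified Boolean formula $\exists\bar p\,\forall\bar q\,\neg\theta$, represent each variable by an atom $P(c_0)$ and fix the predicates for $\bar p$. Then $(\top,\theta)$ has a gap iff the formula is true.

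*The class $\exists^*\forall$.* Let fixed predicates assign to each element a tile and a cell of an exponential square. Let $\chi$ be the $\forall\forall\exists$ sentence saying that tiles obey the boundary conditions, that elements on neighbouring cells have compatible tiles, and that for every element the cyclically next cell occurs. Then $\chi$ is satisfiable iff the square can be tiled. Moreover, $\neg\chi$ has prefix $\exists\exists\forall$, and the gaps for $(\top,\neg\chi)$ are the models of $\chi$.

For the last two cases, let $\mathcal L\in\mathrm{NExp}^{\rm NP}$. By the quantifier characterization of this class, $w\in\mathcal L$ iff some string $u$ of exponential length is not accepted, together with $w$, by a certain nondeterministic exponential-time machine. Equivalently, an exponential square cannot be tiled for some marks $u$.

*The class $\forall^2$.* Fixed predicates assign a cell and a mark to each element. Let $\alpha$ say that elements on the same cell have the same mark. Let $\beta$ assign a tile to each element by varying predicates, subject to compatibility and the boundary conditions. If $u$ admits no tiling, then one element per cell, marked according to $u$, is a gap. If every $u$ admits a tiling, then the marks in any model of $\alpha$ extend to some $u$, and its tiling satisfies $\beta$.

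*The class $\forall\exists$.* A *conflict* consists of two neighbouring cells and an incompatible pair of tiles for them. Fixed predicates assign to each element a mark and an index, which encodes a cell, a conflict, or nothing. Let $\alpha$ say that for every element the cyclically next index occurs, so that all indices occur.

In $\beta$, an element on a cell may carry one tile, which must obey the boundary conditions for its cell and mark. Each element on a cell requires a tiled element on the same cell. Each element on a conflict requires a tiled element on one of its two cells whose tile differs from the one that the conflict names for that cell. This takes one witness per element.

With exactly one element per index, $\beta$ can be satisfied iff the marks admit a tiling. So marks without a tiling give a gap. Conversely, suppose that all marks admit tilings. In any model of $\alpha$, choose one element per cell, read off the marks, and tile only the chosen elements. This satisfies $\beta$, so there is no gap. ∎
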